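# Online Markov Decision Processes without a Coordinator

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Neu et al. (2010) for Markov decision processes with adversarial rewards places a bandit learner in every state, but a coordinator tells each learner about the rewards collected elsewhere. We ask whether the coordinator is needed. In our model a learner knows the transition kernel and sees only the times at which its own state is visited and the rewards it collects there. We settle the question for every kernel satisfying the assumptions of that paper. If a graph condition on the kernel holds, as it does generically, the learners can achieve regret $\mathcal O(\sqrt{T\ln T})$ by signalling through one another's visit times. If it fails, linear regret is unavoidable. When the signals have strength $\kappa$, the worst-case regret is of order $\min\{T,\sqrt T/\kappa\}$, up to logarithmic factors and for fixed size and mixing parameters.

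## 1 Introduction

We study a finite Markov decision process (MDP) with known transitions, whose reward function is changed at every step by an oblivious adversary. Each state is run by a separate learner. A learner wakes up when its state is visited, reads a clock, chooses an action and sees the reward of that action. It is told nothing else. Together, the learners try to earn as much as the best stationary policy.

An action affects how often other states are visited, so its value depends on rewards that the acting learner never sees. Information about those rewards can only travel through the process itself. This channel is noisy, using it costs reward, and it may not lead to the learner who needs the information.

In this paper we characterize the kernels for which such a team can learn. The condition is that whenever the actions at $x$ change the long-run frequency of $y$, the learner at $y$ can affect the visit times of $x$, possibly through relays. Under this condition the regret is $\mathcal O(\sqrt{T\ln T})$, within a factor $\sqrt{\ln T}$ of the rate of a single agent with full information. Otherwise it is linear. We also find the worst-case dependence on the strength of the signals.

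Using one learner per state against adversarial rewards is due to Even-Dar et al. (2009). Neu et al. (2010) extended it to bandit feedback with regret $\mathcal O(T^{2/3}(\ln T)^{1/3})$, and Neu et al. (2014) improved the rate to $\sqrt T$ up to logarithms. All three compute action values centrally. Kash et al. (2024) also pass returns from other states to their local learners. The closest model we know is that of Wheeler and Narendra (1986). Their learners do not need the kernel, but the rewards are fixed, the guarantee is asymptotic, and a coordinator reports the team's cumulative reward. We know of no earlier regret bound for adversarial rewards without such reports.

Communication through actions has been used elsewhere. Players in multi-player bandits signal through collisions (Boursier and Perchet, 2019; Bubeck et al., 2020), and Sokota et al. (2022) encode messages in MDP trajectories. Kanade et al. (2012) trade regret against explicit messages in an experts problem. Our signalling graph is the analogue of a classical graph in decentralized linear control (Corfmat and Morse, 1976; Kobayashi et al., 1978). These works do not determine when the local learners of an MDP can have small regret.

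Sections 2 and 3 give the model and the assumptions. Section 4 contains the algorithm and the results. The proofs are in Section 5, except for one lower bound, which is in the Appendix.

## 2 Problem definition

The MDP has a state space $\mathcal X$ of size $S\ge2$, an action set $\mathcal A$ of size $A\ge2$, a kernel $P$ and a fixed initial distribution. Reward functions $r_1,\dots,r_T:\mathcal X\times\mathcal A\to[0,1]$, with $T\ge2$, are fixed before play. At time $t$ an action $a_t$ is taken in state $x_t$, the reward $r_t(x_t,a_t)$ is earned, and $x_{t+1}\sim P(\cdot|x_t,a_t)$.

A *policy* $\pi$ is stationary and may be stochastic. We write $R_T^\pi$ for its expected total reward.

### 2.1 Teams of local learners

A *team* has one learner for each state. The learners know $P$ and $T$. Before play they may agree on a random seed, which is independent of the rewards.

When $x_t=x$, learner $x$ is told $t$, chooses $a_t$ and then observes $r_t(x,a_t)$. It observes nothing at other times. Its choices may depend on the seed, its private randomness and its own earlier observations.

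If $\hat R_T$ is the team's expected total reward, its regret is
$$\hat L_T=\sup_\pi R_T^\pi-\hat R_T .$$
The *minimax regret* $L_T^*(P)$ is the infimum over teams of the supremum of $\hat L_T$ over reward sequences.

## 3 Assumptions

Let $P^\pi$ be the transition matrix of $\pi$, and treat distributions as row vectors. Throughout we use the assumptions of Neu et al. (2010).

**Assumption A1** Each $P^\pi$ has exactly one stationary distribution $\mu^\pi$.

**Assumption A2** There is $\beta>0$ with $\mu^\pi(x)\ge\beta$ for all $\pi$ and $x$.

**Assumption A3** There is $\tau>0$ with $\|(\mu-\mu')P^\pi\|_1\le e^{-1/\tau}\|\mu-\mu'\|_1$ for all $\pi$ and all distributions $\mu,\mu'$.

Put $\lambda=e^{-1/\tau}$ and $H=\tau+1$. Then $\sum_{j\ge0}\lambda^j\le H$ and $\beta\le1/2$. Every vector $w$ whose entries sum to zero satisfies
$$\|w(P^\pi)^j\|_1\le\lambda^j\|w\|_1,\qquad \|w\|_\infty\le\tfrac12\|w\|_1. \tag{1}$$

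## 4 Learning without a coordinator

### 4.1 Preliminaries

For policies $\pi,\sigma$ we have $(\mu^\sigma-\mu^\pi)(I-P^\pi)=\mu^\sigma(P^\sigma-P^\pi)$. Hence
$$\mu^\sigma-\mu^\pi=\sum_{j\ge0}\mu^\sigma(P^\sigma-P^\pi)(P^\pi)^j. \tag{2}$$
For $f:\mathcal X\times\mathcal A\to\mathbb R$, let $f^\pi(x)=\sum_a\pi(a|x)f(x,a)$. Define the average reward $\rho^\pi[f]=\mu^\pi f^\pi$ and the advantage
$$\alpha^\pi[f](x,a)=f(x,a)-f^\pi(x)+\sum_{j\ge0}\big(P(\cdot|x,a)-P^\pi(\cdot|x)\big)(P^\pi)^jf^\pi .$$
Both are linear in $f$, and $\sum_a\pi(a|x)\alpha^\pi[f](x,a)=0$. Equation (2) gives the performance difference identity used by Even-Dar et al. (2009):
$$\rho^\sigma[f]-\rho^\pi[f]=\sum_{x,a}\mu^\sigma(x)\sigma(a|x)\,\alpha^\pi[f](x,a). \tag{3}$$

### 4.2 Influence and externalities

Let $\bar P$ and $\bar\mu$ be the transition matrix and stationary distribution of the uniform policy. Define
$$d_{x,a}=P(\cdot|x,a)-\bar P(\cdot|x),\qquad h_j(x,a;y)=(d_{x,a}\bar P^j)(y),\qquad \bar h(x,a;y)=\sum_{j\ge0}h_j(x,a;y).$$
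Thus $h_j$ is the effect of one action at $x$ on the probability of being at $y$ after $j+1$ steps. By (1), $|h_j|\le\lambda^j$. The *influence* and the *externality* of $x$ on $y$ are
$$\operatorname{infl}(x,y)=\max_a\sum_{j\ge0}|h_j(x,a;y)|,\qquad \operatorname{ext}(x,y)=\max_a|\bar h(x,a;y)| .$$
They satisfy $\operatorname{ext}\le\operatorname{infl}\le H$. Let $G$ be the directed graph with an edge $x\to y$ whenever $\operatorname{infl}(x,y)>0$.

**Definition.** The kernel is *reciprocal* if, whenever $x\ne y$ and $\operatorname{ext}(x,y)>0$, the graph $G$ contains a path from $y$ to $x$.

Reciprocity can be checked with polynomially many arithmetic operations. Indeed, $\bar h$ solves a linear system, and by the Cayley–Hamilton theorem only the terms $j<S$ are needed to find $G$. For almost every kernel, $G$ is complete.

**Example.** Take three states, two actions $\pm$, a positive stochastic matrix $\bar P$ and a small $\delta>0$. Put
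$$d_{1,\pm}=\pm\delta\,(2,-1,-1)(I-\bar P),\qquad d_{2,\pm}=d_{3,\pm}=\pm\delta\,(0,1,-1)(I-\bar P).$$
The externalities do not depend on $\bar P$: state 1 affects the frequencies of states 2 and 3, and they have no externality on it. If $\bar P(1|2)\ne\bar P(1|3)$, both still influence state 1, and the kernel is reciprocal. If the two probabilities are equal, then $(0,1,-1)$ is a left eigenvector of $\bar P$, neither state influences state 1, and the kernel is not reciprocal.

For quantitative statements, fix $\kappa\in(0,1]$ and let $G_\kappa$ keep the edges of influence at least $\kappa$. A *component* is a strongly connected component of $G_\kappa$. Let $\varepsilon_\kappa$ be the largest externality between states in different components, or zero if there is only one component.

For a component $C$, a *$C$-policy* is a policy that is uniform outside $C$. We write $\pi_C$ for the $C$-policy that agrees with $\pi$ on $C$, and $r_t^C$ for $r_t$ set to zero outside $C$.

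### 4.3 The algorithm

The learners occasionally stop earning and hold a *meeting* of $L$ steps. In a meeting, each learner sends up to $2A$ integers from $\{0,\dots,T\}$ to everyone in its component. Lemma 1 shows how to do this using only visit times.

The team can afford about $\sqrt T$ meetings. An algorithm that updates only at $N$ fixed times has regret $\Omega(T/\sqrt N)$, even with one state (Esfandiari et al., 2021). After paying for the meetings, that approach cannot beat $T^{2/3}$.

We therefore hold one extra meeting in each epoch, at a random time. There the learners share only the latest observation, and they take a step of constant size in its direction. In expectation this earns a quadratic term that cancels the cost of updating rarely. The device is related to the randomized midpoint method (Shen and Lee, 2019) and to the cancellation obtained from hints by Bhaskara et al. (2021).

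The parameters are
$$\ell=\Big\lceil2H\ln\frac{16H}{\beta\kappa}\Big\rceil,\qquad n=\Big\lceil\frac{1536\,\ell^2\ln(T+1)}{\beta^2\kappa^2}\Big\rceil,\qquad L=2AS^3n(2\ell+1),$$
$$K=16SH^2,\qquad c=\frac{\beta^2}{K},\qquad m=\Big\lceil\beta\sqrt{\frac{LT}{K\ln A}}\Big\rceil,\qquad\eta=\frac c{8m}.$$
The acting learner turns its reward into a bit $b_t\sim\mathrm{Bernoulli}(r_t(x_t,a_t))$. While component $C$ follows a $C$-policy $\sigma$, it forms two estimates of $r_t^C$. For $x\in C$ they are
$$\tilde r_t(x,a)=\frac{b_t\,\mathbb I\{x_t=x,a_t=a\}}{\mu^\sigma(x)\sigma(a|x)},\qquad \hat r_t(x,a)=1-\frac{(1-b_t)\,\mathbb I\{x_t=x,a_t=a\}}{\mu^\sigma(x)\sigma(a|x)}, \tag{4}$$
and both are zero outside $C$.

**Algorithm 1.** Each component $C$ keeps a $C$-policy $\pi$, initially uniform, and each of its learners holds a copy. Time is divided into epochs of $m+2L$ steps. For each epoch the seed supplies an independent uniform $s\in\{1,\dots,m\}$. With time counted from the start of the epoch:

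1. Follow $\pi$ at steps $1,\dots,s$.
2. Hold a meeting to share the numerators of $\tilde r_s$. Compute $\alpha=\alpha^\pi[\tilde r_s]$ and
$$w=\sum_{x\in C,\,a}\pi(a|x)\alpha(x,a)P(\cdot|x,a),\qquad \mu'=\mu^\pi+c\sum_{j\ge0}w(P^\pi)^j .$$
Let $\pi'$ be the $C$-policy with $\pi'(a|x)=\pi(a|x)\big(1+c\,\alpha(x,a)/\mu'(x)\big)$ for $x\in C$.
3. Follow $\pi'$ at steps $s+L+1,\dots,m+L$.
4. Hold a meeting to share the number of zero bits for each action in each of the two *stretches* of play, Steps 1 and 3. Compute the sum $\hat g$ of $\hat r_t$ over both stretches. For $x\in C$, update
$$\pi(a|x)\ \propto\ \pi(a|x)\exp\big(\eta\,\alpha^\pi[\hat g](x,a)\big).$$

Play is arbitrary in an incomplete last epoch.

### 4.4 Main results

**Theorem 1.** *If $P$ is reciprocal, then $\sqrt{T/8}\le L_T^*(P)=\mathcal O(\sqrt{T\ln T})$. Otherwise $L_T^*(P)=\Theta(T)$. The implied constants depend on $P$.*

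This follows from two bounds that hold for every kernel and every horizon.

**Theorem 2.** *For every $\kappa\in(0,1]$, Algorithm 1 satisfies, with an absolute implied constant,*
$$\hat L_T=\mathcal O\left(\frac{S^3H\ell^{3/2}}{\beta^2\kappa}\sqrt{AT\ln A\,\ln T}+\frac{S^3H}{\beta}\,\varepsilon_\kappa T\right).$$

**Theorem 3.** *Let $U\subset\mathcal X$, $x\in U$ and $y\notin U$. Put $\theta=\max_{z\notin U}\sum_{u\in U}\operatorname{infl}(z,u)$. Then, with $1/0=\infty$,*
$$L_T^*(P)\ge\frac{\beta\operatorname{ext}(x,y)}{16H}\min\Big\{T,\frac\beta{8\theta}\Big\}-H .$$

*Proof of Theorem 1.* If $P$ is reciprocal, choose $\kappa$ so small that $G_\kappa=G$. A positive externality gives an edge in one direction and a path in the other. So $\varepsilon_\kappa=0$, and Theorem 2 gives the upper bound.

For the lower bound, draw independent uniform signs $\xi_t$. In every state, give reward $(1+\xi_t)/2$ to one action and $(1-\xi_t)/2$ to the others. The average regret is at least $\frac12\mathbb E|\sum_t\xi_t|\ge\sqrt{T/8}$ by Khintchine's inequality.

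If a pair $x,y$ violates reciprocity, let $U$ consist of $x$ and all states with a path to $x$. Then $y\notin U$ and $\theta=0$, so Theorem 3 gives linear regret. □

One might hope that weak signals add only a start-up cost. The next result shows that they can multiply the leading term, and that the power of $\kappa$ in Theorem 2 is optimal.

**Theorem 4.** *For each $\kappa\in(0,1/12]$ there is an MDP with $S=3$, $A=2$, $\beta=1/6$, $\tau=3/2$ and $\varepsilon_\kappa=0$ for which*
$$L_T^*(P)=\Omega\big(\min\{T,\sqrt T/\kappa\}\big),$$
*with an absolute implied constant. This holds even if every learner observes every state $x_t$ as it occurs.*

We have not optimized the powers of $S$, $H$ and $1/\beta$, and we do not know whether the factor $\sqrt{\ln T}$ is necessary.

The proof of Theorem 2 rests on two propositions. They concern the *ideal run*, in which each decoded message is replaced by the message that was sent. Put
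$$\zeta=2HS^2\varepsilon_\kappa,\qquad B=2L+2\zeta m/\beta,$$
and suppose that $L\le m$ and $\zeta\le1$. Fix a component $C$, and define the positive semidefinite form
$$\langle f,f'\rangle_\pi=\sum_{x\in C,\,a}\pi(a|x)\,\alpha^\pi[f](x,a)\,\alpha^\pi[f'](x,a),\qquad\|f\|_\pi^2=\langle f,f\rangle_\pi .$$
Let $J\le T/m$ be the number of complete epochs. Let $\pi_k$ be the policy of $C$ at the start of epoch $k$, and let $g_k$ be the sum of $r_t^C$ over the first $m$ steps of that epoch. Finally, put
$$V=\frac c{2m}\sum_{k=1}^J\mathbb E\|g_k\|_{\pi_k}^2 .$$

**Proposition 1.** *For every $C$-policy $\pi^*$,*
$$\sum_{k=1}^J\mathbb E\big[\rho^{\pi^*}[g_k]-\rho^{\pi_k}[g_k]\big]\le\frac{\ln A}\eta+V+4BJ .$$

**Proposition 2.** *The expected reward $\hat R^C$ collected in the states of $C$ satisfies*
$$\sum_{k=1}^J\mathbb E\,\rho^{\pi_k}[g_k]-\hat R^C\le-V+2BJ .$$

The term $V$ can be linear in $T$, but it cancels when the two bounds are added.

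## 5 Analysis

### 5.1 General tools

**Lemma 1.** *Let $x\to y$ be an edge of $G_\kappa$, and let all learners other than $x$ act uniformly. Conditionally on any past, $x$ can send $y$ an integer from $\{0,\dots,T\}$ in $n(2\ell+1)$ steps, with error probability at most $T^{-2}$.*

*Proof.* Choose $a$ attaining $\operatorname{infl}(x,y)$, and write $h_j=h_j(x,a;y)$. The choice of $\ell$ gives
$$H\lambda^\ell\le\ell\lambda^\ell\le He^{-\ell/(2H)}\le\beta\kappa/16 .$$
Therefore
$$\gamma:=\frac{\bar\mu(x)}\ell\sum_{j<\ell}|h_j|\ge\frac{\beta\kappa}{2\ell},\qquad 2\lambda^\ell\le\frac\gamma4 .$$

A bit $u$ is sent in a frame of steps numbered $-\ell,\dots,\ell$. All actions are uniform, except that $x$ plays $a$ if $u=1$ and $x$ is visited at step $0$. Learner $y$ computes
$$Y=\frac1\ell\sum_{j<\ell}\operatorname{sgn}(h_j)\big(\mathbb I\{x_{j+1}=y\}-\bar\mu(y)\big)\in[-1,1].$$
Given the past before the frame, the law $\nu$ of $x_0$ satisfies $\|\nu-\bar\mu\|_1\le2\lambda^\ell$. The probability that $x_{j+1}=y$ is $(\nu\bar P^{j+1})(y)+u\nu(x)h_j$. By (1), the conditional mean of $Y$ is within $2\lambda^\ell\le\gamma/4$ of $u\gamma$.

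A Hamming ball of radius $n/4$ covers at most a fraction $e^{-n/8}$ of $\{0,1\}^n$. The greedy Gilbert–Varshamov construction thus gives $T+1$ codewords at mutual distance greater than $n/4$. Send a codeword in $n$ frames, and decode by maximizing $\sum_iu_i(Y_i-\gamma/2)$ over codewords.

Wherever the true word differs from a competitor, its score gains at least $\gamma/4$ over the competitor's in conditional mean. Each such increment lies in an interval of length 2. By the Azuma–Hoeffding inequality, the competitor ties or wins with probability at most $e^{-n\gamma^2/128}\le(T+1)^{-3}$. A union bound finishes the proof. □

In a meeting, each of $2A$ integers is relayed between each ordered pair in a component, along a fixed path of at most $S$ edges. The transmissions take place one at a time in a fixed order, so $L$ steps suffice.

The next lemma shows that the components can nearly ignore one another.

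**Lemma 2.** *For every policy $\pi$, component $C$ and $x\in C$, we have $|\mu^\pi(x)-\mu^{\pi_C}(x)|\le\zeta$.*

*Proof.* Let $\Delta_C=\mu^{\pi_C}-\bar\mu$ and $\nu=\bar\mu+\sum_C\Delta_C$. By (2),
$$\Delta_C(y)=\sum_{x\in C,\,a}\mu^{\pi_C}(x)\pi(a|x)\bar h(x,a;y).$$
So $|\Delta_C(y)|\le\varepsilon_\kappa$ for $y\notin C$, and hence $|\nu(x)-\mu^{\pi_C}(x)|\le S\varepsilon_\kappa$ for $x\in C$.

Put $d_x=P^\pi(\cdot|x)-\bar P(\cdot|x)$. Stationarity gives $\Delta_C(I-\bar P)=\sum_{x\in C}\mu^{\pi_C}(x)d_x$, so
$$\nu P^\pi-\nu=\sum_C\sum_{x\in C}\big(\nu(x)-\mu^{\pi_C}(x)\big)d_x .$$
This vector has 1-norm at most $2S^2\varepsilon_\kappa$. The entries of $\nu$ sum to one, so
$$\|\nu-\mu^\pi\|_1\le2S^2\varepsilon_\kappa+\lambda\|\nu-\mu^\pi\|_1 .$$
Thus $\|\nu-\mu^\pi\|_\infty\le HS^2\varepsilon_\kappa$, and the triangle inequality gives the claim. □

**Lemma 3.** *If $\sum_a\pi(a|x)|f(x,a)|\le F$ for all $x$, then $\|\alpha^\pi[f]-f\|_\infty\le3HF$. Moreover, for all $f,f'$,*
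$$\|f\|_\pi^2\le K\max_x\sum_a\pi(a|x)f(x,a)^2,\qquad|\langle f,f'\rangle_\pi|\le K\|f\|_\infty\|f'\|_\infty .$$

*Proof.* We have $\|f^\pi\|_\infty\le F$, and by (1) the series in $\alpha^\pi[f]$ is at most $2HF$ in absolute value. This proves the first claim.

Apply it with $F^2=\max_x\sum_a\pi(a|x)f(x,a)^2$. At each state, the $L^2(\pi(\cdot|x))$ norm of the advantage is then at most $4HF$. Summing the squares proves the second claim, and Cauchy–Schwarz gives the third. □

**Lemma 4.** *In Step 2, $\pi'$ is a policy with $\pi'\ge\pi/2$, and for every $f$,*
$$\rho^{\pi'}[f]-\rho^\pi[f]=c\,\langle\tilde r_s,f\rangle_\pi .$$

*Proof.* The estimate $\tilde r_s$ is nonnegative and satisfies the hypothesis of Lemma 3 with $F=1/\beta$. Hence $\alpha\ge-3H/\beta$ and $\sum_a\pi(a|x)|\alpha(x,a)|\le4H/\beta$.

The entries of $w$ sum to zero, and $\|w\|_1\le4SH/\beta$. By (1), $\|\mu'-\mu^\pi\|_\infty\le2cSH^2/\beta=\beta/8$. So $\mu'$ is a distribution with $\mu'\ge\beta/2$, and
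$$c\,\alpha(x,a)/\mu'(x)\ge-6cH/\beta^2\ge-1/2 .$$
The rows of $\pi'$ sum to one because $\alpha$ is centered under $\pi$. This proves the first claim.

By construction, $\mu'P^{\pi'}=\mu'P^\pi+cw=\mu'$. Hence $\mu'=\mu^{\pi'}$, and (3) gives the identity. □

For a stretch, let $\mathcal F$ be generated by the epoch's $s$ and by the play up to and including the first state of the stretch. Let $\sigma\in\{\pi,\pi'\}$ be the $C$-policy used in it.

**Lemma 5.** *If $t$ lies in a stretch, $i\ge0$ steps after its start, then for $x\in C$,*
$$\mathbb P[x_t=x,a_t=a\,|\,\mathcal F]=(1+\delta_t(x))\,\mu^\sigma(x)\sigma(a|x),\qquad|\delta_t(x)|\le(\lambda^i+\zeta)/\beta .$$
*Moreover, if $Z$ is the sum of $\hat r_t-\mathbb E[\hat r_t|\mathcal F]$ over the stretch, then $\mathbb E[\|Z\|_\pi^2\,|\,\mathcal F]\le KmL/2$.*

*Proof.* Given $\mathcal F$, the whole team follows a fixed policy during the stretch. The first claim follows from (1), Lemma 2 and A2.

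Fix $x\in C$ and $a$, and let $I_t=\mathbb I\{x_t=x,a_t=a,b_t=0\}$. All moments below are conditional on $\mathcal F$. We have $\mathbb EI_t\le\sigma(a|x)$. For $t'>t$, conditioning on $I_t=1$ changes the probability that $x_{t'}=x$ by at most $\lambda^{t'-t-1}$. So $\operatorname{Cov}(I_t,I_{t'})\le\sigma(a|x)\lambda^{t'-t-1}$, and
$$\operatorname{Var}\Big(\sum_tI_t\Big)\le3Hm\,\sigma(a|x).$$
Since $\pi\le2\sigma$, (4) gives $\pi(a|x)\,\mathbb E Z(x,a)^2\le6Hm/\beta^2$. Lemma 3 now bounds $\mathbb E\|Z\|_\pi^2$ by $6KSAHm/\beta^2$. This is at most $KmL/2$, because $L\ge12SAH/\beta^2$. □

### 5.2 Proof of Proposition 1

Let $\hat g_k$ be the estimate from epoch $k$, and let $\alpha_k=\alpha^{\pi_k}[\hat g_k]$. By (4) and Lemma 4,
$$\hat g_k\le m,\qquad\sum_a\pi_k(a|x)|\hat g_k(x,a)|\le3m/\beta .$$
Lemma 3 gives $\alpha_k\le10Hm/\beta$, so $\eta\alpha_k\le1$.

Since $e^z\le1+z+z^2$ for $z\le1$, the normalizer of the update at $x$ is at most $1+\eta^2\sum_{a'}\pi_k(a'|x)\alpha_k(x,a')^2$. Taking logarithms in $\pi_{J+1}(a|x)\le1$ gives
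$$\sum_k\alpha_k(x,a)\le\frac{\ln A}\eta+\eta\sum_k\sum_{a'}\pi_k(a'|x)\alpha_k(x,a')^2 .$$
Multiply by $\mu^{\pi^*}(x)\pi^*(a|x)$ and sum over $x\in C$ and $a$. States outside $C$ contribute nothing to (3), since both policies are uniform there. Thus
$$\sum_k\big(\rho^{\pi^*}[\hat g_k]-\rho^{\pi_k}[\hat g_k]\big)\le\frac{\ln A}\eta+\eta\sum_k\|\hat g_k\|_{\pi_k}^2. \tag{5}$$

Fix an epoch and drop the index $k$. Write $\hat g=g+D+Z_1+Z_2$, where $Z_1,Z_2$ are the centered sums of Lemma 5. Shifting the second stretch by $L$ steps changes each reward sum by at most $L$. Each stretch also has conditional bias at most $(H+\zeta m)/\beta$. Therefore
$$\|D\|_\infty\le L+2(H+\zeta m)/\beta\le B .$$
The policy $\pi$ is determined before either stretch begins. So replacing $\hat g$ by $g$ on the left of (5) changes its expectation by at most $2B$ per epoch.

On the right, Lemmas 3 and 5 give
$$\eta\,\mathbb E\|\hat g\|_\pi^2\le4\eta\big(\mathbb E\|g\|_\pi^2+KB^2+KmL\big)=\frac c{2m}\mathbb E\|g\|_\pi^2+\frac{\beta^2}2\Big(\frac{B^2}m+L\Big).$$
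The last term is at most $2B$, since $L\le B\le4m/\beta$ and $\beta\le1/2$. Summing over epochs proves the proposition. □

### 5.3 Proof of Proposition 2

Fix an epoch and condition on the play before it. Then $\pi$ is fixed and $s$ is still uniform. Let $g'$ and $g''$ be the sums of $r_t^C$ over the two stretches. They are functions of $s$ alone, because the adversary is oblivious.

By Lemma 5, the expected reward collected in $C$ during the epoch is at least
$$\mathbb E\big[\rho^\pi[g']+\rho^{\pi'}[g'']\big]-2(H+\zeta m)/\beta .$$
By Lemma 4 and $\|g'+g''-g\|_\infty\le L$, this is at least
$$\rho^\pi[g]+c\,\mathbb E\langle\tilde r_s,g''\rangle_\pi-B. \tag{6}$$

Given $s$, the mean of $\tilde r_s$ is within $(\lambda^{s-1}+\zeta)/\beta$ of $r_s^C$ in the maximum norm. Also, $\|g''\|_\infty\le m$, and $g''$ is within $L$ of $\sum_{s<t\le m}r_t^C$. Averaging over $s$ and using Lemma 3,
$$\mathbb E\langle\tilde r_s,g''\rangle_\pi\ge\frac1m\sum_{1\le s<t\le m}\langle r_s^C,r_t^C\rangle_\pi-K\Big(L+\frac{H+\zeta m}\beta\Big).$$
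By symmetry of the form,
$$\sum_{s<t}\langle r_s^C,r_t^C\rangle_\pi=\frac12\|g\|_\pi^2-\frac12\sum_t\|r_t^C\|_\pi^2\ge\frac12\|g\|_\pi^2-\frac{Km}2 .$$
Since $cK=\beta^2\le1/4$, expression (6) is at least $\rho^\pi[g]+\frac c{2m}\|g\|_\pi^2-2B$. Take expectations and sum over epochs. □

### 5.4 Proof of Theorem 2

First suppose that $L\le m$ and $\zeta\le1$. The real and ideal runs agree until the first decoding error, and there are at most $T$ transmissions. By Lemma 1, their expected rewards differ by at most 1.

For any policy $\pi^*$, (1) and Lemma 2 give
$$R_T^{\pi^*}\le H+\sum_t\rho^{\pi^*}[r_t],\qquad\rho^{\pi^*}[r_t]\le S\zeta+\sum_C\rho^{\pi_C^*}[r_t^C].$$
At most $2LJ+3m$ steps are not among the first $m$ steps of a complete epoch, and for these we use $\rho^{\pi^*}[r_t]\le1$. Add Propositions 1 and 2 over the at most $S$ components:
$$\begin{aligned}\hat L_T&\le1+H+3m+2LJ+S\zeta T+S\Big(\frac{\ln A}\eta+6BJ\Big)\\&\le1+H+3m+\frac{8SKm\ln A}{\beta^2}+\frac{14SLT}m+\frac{13S\zeta T}\beta\\&=\mathcal O\Big(\frac S\beta\sqrt{KLT\ln A}+\frac{S\zeta T}\beta\Big).\end{aligned}$$
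If $L>m$ or $\zeta>1$, the last expression already exceeds $T$, so the bound holds then too. Substituting $K$, $L$ and $\zeta$ proves the theorem. □

### 5.5 Proof of Theorem 3

We may assume that $x$ maximizes $\operatorname{ext}(\cdot,y)$ over $U$. Call the maximum $\varepsilon$. Absorb all private randomness into the seed. Define
$$f(z,a)=\begin{cases}\mathbb I\{z=y\}-\bar h(z,a;y)&z\notin U,\\0&z\in U,\end{cases}\qquad r^\pm=\frac12\pm\frac f{4H}.$$
These two reward functions are constant in time, take values in $[0,1]$, and agree on $U$.

*Only the play inside $U$ matters.* Let $v(z)=\sum_{j\ge0}(\bar P^j(z,y)-\bar\mu(y))$. Its values lie in an interval of length $H$, and
$$v(z)-(\bar Pv)(z)=\mathbb I\{z=y\}-\bar\mu(y),\qquad d_{z,a}v=\bar h(z,a;y).$$
So, for any way of choosing actions,
$$\mathbb E\big[\mathbb I\{x_t=y\}-\bar h(x_t,a_t;y)\big]=\bar\mu(y)+\mathbb E\big[v(x_t)-v(x_{t+1})\big].$$
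Put $\Phi=\sum_t\mathbb I\{x_t\in U\}\bar h(x_t,a_t;y)$, so that $|\Phi|\le\varepsilon T$. Summing over $t$ gives
$$\Big|\mathbb E\sum_tf(x_t,a_t)-T\bar\mu(y)-\mathbb E\Phi\Big|\le H. \tag{7}$$
The uniform policy has $\mathbb E\Phi=0$. The policy that plays an action attaining $\varepsilon$ at $x$ and is uniform elsewhere has $|\mathbb E\Phi|\ge\varepsilon(\beta T-H)$.

*The learners in $U$ can hardly tell $r^+$ from $r^-$.* Call the list of $(t,x_t,a_t)$ with $x_t\in U$, together with the seed, the *trace*. In hybrid $t$, the learners outside $U$ follow their strategies through time $t$ and then choose fresh uniform actions.

Hybrids $t$ and $t-1$ can differ only if $x_t=z\notin U$. In that case, given the past and the seed, their laws of $x_{t+1}$ differ by some $d_{z,a}$. Given also the time and place of the next entrance to $U$, the rest of the trace has the same law in both.

Let $\phi_j(u)$ be the difference between the two probabilities of first entering $U$ at time $t+1+j$ in state $u$. Let $h_j$ be the restriction of $d_{z,a}\bar P^j$ to $U$. Let $F_i(u,u')$ be the probability under $\bar P$ that the first return from $u$ to $U$ takes $i$ steps and ends at $u'$. Splitting at the last earlier visit to $U$ gives
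$$h_j=\phi_j+\sum_{i<j}h_iF_{j-i}.$$
The matrix $\sum_iF_i$ is stochastic, so $\sum_j\|\phi_j\|_1\le2\sum_j\|h_j\|_1\le2\theta$.

The traces of consecutive hybrids are therefore within $\theta$ in total variation. In hybrid $0$ the trace has the same law under $r^+$ and $r^-$. So the two actual traces are within $2\theta T$, and the team's two values of $\mathbb E\Phi$ differ by at most $4\varepsilon\theta T^2$.

*Conclusion.* Of the two policies above, use the one with larger $\mathbb E\Phi$ as the comparator for $r^+$, and the other for $r^-$. By (7), the two regrets sum to at least
$$\frac{\varepsilon(\beta T-H)-4\varepsilon\theta T^2-4H}{4H}.$$
If $T\le\beta/(8\theta)$, then since $\varepsilon\le H$, one of them is at least $\beta\varepsilon T/(16H)-5H/8$. For larger $T$, use these rewards for $\lfloor\beta/(8\theta)\rfloor$ steps and zero rewards afterwards. Rounding costs at most $1/16$. □

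## A Proof of Theorem 4

The states are $0,1,2$, and the initial distribution is uniform. The two actions are called $\pm1$ at state 0, and *quiet* and *loud* at $y\in\{1,2\}$. Set
$$P(\cdot|0,a)=\big(\tfrac13,\tfrac13+\tfrac a6,\tfrac13-\tfrac a6\big),$$
$$P(\cdot|y,\text{quiet})=\big(\tfrac13,\tfrac13,\tfrac13\big),\qquad P(\cdot|y,\text{loud})=\big(\tfrac13+2\kappa,\tfrac13-\kappa,\tfrac13-\kappa\big).$$
All entries are at least $1/6$, which gives the stated $\beta$ and $\tau$. Also $\operatorname{infl}(0,y)\ge1/6$ and $\operatorname{infl}(y,0)\ge\kappa$, so $G_\kappa$ is strongly connected. Absorb private randomness into the seed, and let every learner observe the states.

Given $\xi_t^1,\xi_t^2\in\{-1,0,1\}$, both zero at $t=1$, put
$$r_t(0,a)=\tfrac12,\qquad r_t(y,a)=\tfrac12+\tfrac14\xi_t^y-\tfrac14\mathbb I\{a=\text{loud}\}.$$
A loud action costs $1/4$ and changes the expected $\xi$-term of the next step by at most $\kappa/2$. So the expected total reward is at most
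$$\frac T2+\sum_{t\ge2}\frac{\xi_t^1+\xi_t^2}{12}+\sum_{t\ge2}\frac{\xi_t^1-\xi_t^2}{24}\,\mathbb E\big[\mathbb I\{x_{t-1}=0\}a_{t-1}\big]-\frac15\,\mathbb E[\#\text{loud actions}]. \tag{8}$$
A policy that is never loud attains equality, and has $\mathbb P[x_t=0]=1/3$ for all $t$.

Starting at $t=2$, divide time into blocks of length $q=\min\{T-1,\lceil\sqrt T/\kappa\rceil\}$. There are at least $\kappa\sqrt T/8$ complete blocks. In the *null* sequence, $\xi^1=\xi^2$ is an independent uniform sign on each complete block, and zero elsewhere. Put $M=(288\kappa)^{-2}$.

Suppose that under the null sequence every complete block has more than $M/96$ loud actions in expectation. Then (8) gives regret at least $\kappa\sqrt T\,M/3840=\Omega(\sqrt T/\kappa)$, and we are done.

Otherwise, fix a block with at most $M/96$ expected loud actions. We show that a disagreement in this block goes unnoticed. The argument is a form of the cut-and-paste principle of communication complexity (Bar-Yossef et al., 2004).

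For $u\in\{+,-\}^2$, keep the null sequence before the block, set $(\xi^1,\xi^2)=u$ in it, and use zeros afterwards. Consider three laws for the seed, the earlier signs and the play through the end of the block:

- $\mathbb P_u$ is the true law.
- Under $\mathbb Q_u$, loud actions in the block have the quiet transition law.
- Under $\mathbb P'_u$, only the first $\lfloor M\rfloor$ loud actions in the block have the loud transition law, and later ones have the quiet law.

Let $N_y$ count the loud actions of learner $y$ in the block, and put $N=N_1+N_2$. The laws $\mathbb P_u$ and $\mathbb P'_u$ agree on $\{N\le M\}$. The relative entropy of the loud row with respect to the quiet row is at most their $\chi^2$ divergence, $18\kappa^2$. The chain rule and Pinsker's inequality give
$$\operatorname{TV}(\mathbb P'_u,\mathbb Q_u)\le3\kappa\sqrt M=1/96. \tag{9}$$
By the choice of the block, $\mathbb E_{++}N+\mathbb E_{--}N\le M/48$. Markov's inequality and (9) yield
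$$\mathbb Q_{++}[N>M/2]+\mathbb Q_{--}[N>M/2]\le\tfrac1{24}+\tfrac2{96}=\tfrac1{16}.$$

Under $\mathbb Q_u$, the joint law of the seed, the earlier signs and the states does not depend on $u$. The actions of learner 0 are functions of these variables, and $N_y$ is a function of them and $u_y$. Consequently,
$$\mathbb Q_{+-}[N>M]\le\mathbb Q_{++}[N_1>M/2]+\mathbb Q_{--}[N_2>M/2]\le\tfrac1{16}.$$
Using (9) twice more,
$$\operatorname{TV}(\mathbb P_{+-},\mathbb Q_{+-})\le\mathbb P'_{+-}[N>M]+\tfrac1{96}\le\tfrac1{12}.$$
The same holds for $u=(-,+)$.

Let $Y$ be the sum of $\mathbb I\{x_{t-1}=0\}a_{t-1}$ over $t$ in the block. Then $|Y|\le q$, and $Y$ has the same law under every $\mathbb Q_u$. Hence $\mathbb E_{+-}Y-\mathbb E_{-+}Y\le q/3$.

Compare the team with the quiet policies that play $+1$ and $-1$ at state 0. By (8), the average regrets for $u=(+,-)$ and $u=(-,+)$ sum to at least
$$\frac{2q}{36}-\frac1{12}\cdot\frac q3=\frac q{36}.$$
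So some reward sequence has regret at least $q/72=\Omega(\min\{T,\sqrt T/\kappa\})$. □
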